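# Running time and accuracy in smooth hypergraphon estimation

Claude

*Autonomous unpublished manuscript*

## 1 Notation and problem setting

Fix $m\ge3$, and let $E\subset[n]^m$ consist of the tuples with distinct entries. We use the model of Lee [2021]. The latent variables $\xi_1,\dots,\xi_n$ are i.i.d. uniform on $[0,1]$, the hypergraphon $f\colon[0,1]^m\to[0,1]$ is symmetric, and
$$\Theta_{\omega}=f(\xi_{\omega_1},\dots,\xi_{\omega_m}),\qquad \mathcal A_\omega\sim\text{Bernoulli}(\Theta_\omega),\qquad \omega\in E.$$
Both tensors are symmetric and vanish outside $E$. Given $\xi$, distinct hyperedges are independent. Only $\mathcal A$ is observed.

**Definition 1.** Let $\alpha,L>0$ and $r=\lceil\alpha\rceil$. We write $f\in\mathcal H(\alpha,L)$ if its partial derivatives of orders $1,\dots,r-1$ are bounded by $L$, and those of order $r-1$ are $(\alpha-r+1)$-Hölder with constant $L$. The risk of an estimator is
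$$R(\hat\Theta)=\sup_{f\in\mathcal H(\alpha,L)}n^{-m}\,\mathbb E\|\hat\Theta-\Theta\|_F^2 .$$

**Definition 2.** An estimator has *degree $D$* if each entry is a polynomial of degree at most $D$ in the entries of $\mathcal A$.

Degree $n^\delta$ is the usual proxy for running time $\exp(n^{\delta+o(1)})$ [Schramm and Wein, 2022; Sohn and Wein, 2025]. This correspondence is conjectural. Our upper bounds are algorithms, and our computational lower bounds are unconditional statements about polynomials.

For $\alpha\le1$, Lee [2021] obtains the risk $n^{-2m\alpha/(m+2\alpha)}$ by least squares over all $k^n$ membership functions. We ask how much of this search is needed. For $\alpha\le m/2$ we determine the error exponent at every budget $\exp(n^\delta)$, $0\le\delta\le1$. For every $\alpha>0$ we determine the smallest budget that reaches the minimax exponent.

Throughout, $n$ is large. Constants in $\lesssim$ and $\asymp$ depend only on $m,\alpha,L$ and the fixed exponents. The symbol $\lessapprox$ also hides a power of $\log n$.

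## 2 Probability tensor estimation

### 2.1 Under a time budget

Let $\rho_*=\min\{\frac{2m\alpha}{m+2\alpha},\,m-1\}$. For $\delta\in[0,1]$, define
$$\rho(\delta)=\min\big\{\rho_*,\ \max(\rho_0,\rho_1,\rho_2,\rho_3)\big\},$$
where
$$\rho_0=\frac{m\alpha}{2\alpha+1},\qquad \rho_1=\min\Big\{\frac{m-1+\delta}2,\ \frac{2m\alpha}{4\alpha+1}\Big\},$$
$$\rho_2=\min\Big\{\frac{1+(2m-3)\delta}2,\ \frac{2\alpha(m+(m-2)\delta)}{4\alpha+m-1}\Big\},\qquad \rho_3=(m-1)\delta .$$

**Theorem 2.1 (Time–accuracy curve).** Let $m\ge3$, $\delta\in[0,1]$ and $D=\lceil n^\delta\rceil$.

(a) For every known $\alpha>0$, there is a randomized estimator with running time $n^{O(D)}$ and $R(\hat\Theta)\lesssim n^{-\rho(\delta)}\log n$.

(b) If $\alpha\le m/2$, then for every $\epsilon>0$, every estimator of degree $D$ has $R(\hat\Theta)\gtrsim n^{-\rho(\delta)-\epsilon}$.

**Remark 1.** The exponent $\rho_0$ is spectral. The exponents $\rho_1,\rho_2,\rho_3$ come from searching over sets of $D$ vertices in $1$, $m-1$ and $m$ modes of the tensor. All four are needed. For $m=3$ and $\alpha=3/2$, the curve has six pieces.

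| $\delta$ | $[0,\frac14]$ | $[\frac14,\frac12]$ | $[\frac12,\frac59]$ | $[\frac59,\frac9{13}]$ | $[\frac9{13},\frac34]$ | $[\frac34,1]$ |
|---|---|---|---|---|---|---|
| $\rho(\delta)$ | $\frac98$ | $1+\frac\delta2$ | $\frac{1+3\delta}2$ | $\frac{9+3\delta}8$ | $2\delta$ | $\frac32$ |

For $\alpha>m/2$, we do not claim that $\rho(\delta)$ is optimal at intermediate budgets.

### 2.2 At the minimax rate

Define
$$\delta_*=\begin{cases}0,&\alpha\le\frac{m(m-1)}{2(m+1)},\\[2pt] \frac{4m\alpha}{m+2\alpha}-(m-1),&\frac{m(m-1)}{2(m+1)}<\alpha\le\frac{m-1}2,\\[2pt] \frac{2m\alpha}{(m-1)(m+2\alpha)},&\frac{m-1}2<\alpha<\frac{m(m-1)}2,\\[2pt] 1,&\alpha\ge\frac{m(m-1)}2.\end{cases}$$

**Theorem 2.2 (Cost of the minimax rate).** Let $m\ge3$ and $\alpha>0$.

(a) Every estimator has $R(\hat\Theta)\gtrsim n^{-\rho_*}$.

(b) Given $\alpha$, the risk $O(n^{-\rho_*}\log n)$ is attained in time $\exp(O(n^{\delta_*}\log n))$.

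(c) For each $0\le\delta<\delta_*$ there is $\epsilon>0$ such that every estimator of degree $\lceil n^\delta\rceil$ has $R(\hat\Theta)\gtrsim n^{-\rho_*+\epsilon}$.

**Remark 2.** Consider the range $\alpha\le1$ of Lee [2021]. Polynomial time reaches the least squares rate, up to a logarithm, if $m\ge4$ or $\alpha\le3/4$. For Lipschitz $3$-uniform hypergraphons, the rate $n^{-6/5}$ has $\delta_*=2/5$.

**Remark 3.** The cost is discontinuous in the smoothness. At $\alpha=(m-1)/2$, the exponent $\delta_*$ jumps from $\frac{m-1}{2m-1}$ to $\frac m{2m-1}$. A search in one mode stops improving once its sets are as large as a cluster. It then has exponent $2m\alpha/(4\alpha+1)$, which falls below $\rho_*$ as $\alpha$ passes $(m-1)/2$.

**Remark 4 (Earlier work).** Statistical rates were obtained by Gao et al. [2015] for graphs, by Balasubramanian [2021] and Lee [2021] for hypergraphons, and by Lee and Wang [2021] for permuted smooth tensors. The exponent $\rho_*$ is theirs, and Theorem 2.2(a) is included for completeness.

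The efficient estimator of Lee and Wang [2021] assumes monotonicity. Lee and Wang [2023] find the polynomial-time rate $n^{-m/2}$ for analytic functions in Gaussian noise, under a planted clique conjecture. Luo and Gao [2023] prove low-degree lower bounds for graphons, which do not match the known upper bound on Hölder classes. Subexponential tradeoffs are known for a single planted signal [Wein et al., 2019; Ding et al., 2024; Sohn and Wein, 2025], and Fu and Sohn [2026] prove estimation thresholds for such signals in hypergraphs. Here the signal has polynomially growing rank, and the degree ranges all the way to the statistical limit.

## 3 Proofs

We use two standard inequalities for a vector $Z$ with independent centered coordinates in $[-1,1]$ [Vershynin, 2018]. For $x\ge1$, each fails with probability at most $Ce^{-x}$.

* *Convex concentration.* A convex $1$-Lipschitz function of $Z$ is within $C\sqrt x$ of its mean and of its median.
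* *Hanson–Wright.* The form $Z^T\Lambda Z$ is within $C(\sqrt x\|\Lambda\|_F+x\|\Lambda\|_{\rm op})$ of its mean.

For Theorem 2.1, write $\rho=\rho(\delta)$ and set
$$k=\lceil n^{\rho/(2\alpha)}\rceil,\qquad \ell=\min(D,n/k),$$
$$y^2=\frac{n^m}{k^2}+n^{m-1}\ell+nD^{m-2}\ell^{m-1}+D^{2m-2}.\tag{1}$$
The four terms are nonincreasing in $k$. They have the same order as $k^{4\alpha}$ when $k^{2\alpha}$ equals $n^{\rho_0},\dots,n^{\rho_3}$, respectively. Hence
$$k^{2\alpha}\lesssim\min\{y,(n/k)^m\},\qquad\text{and}\qquad k^{2\alpha}\asymp y\ \text{ if }\rho<\rho_*.\tag{2}$$

### 3.1 Proof of Theorem 2.1(a)

For each term $y_i^2$ of (1), we construct an estimator with risk
$$\lesssim k^{-2\alpha}+\big((k/n)^m+1/y_i\big)\log n .$$
By (2), it suffices to run the one for the largest term. If $D<\sqrt n$, the second term dominates the last two. So the last two are needed only for $D\ge\sqrt n$. All estimates are clipped to $[0,1]$, which lets us ignore events of probability $O(n^{-m})$.

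**Step 1: reduction to one block.** Draw disjoint sets $V_1,\dots,V_m,U_1,\dots,U_{m-1}$ of size $n_0=\lfloor n/(2m-1)\rfloor$ uniformly at random. It suffices to estimate $\Theta$ on $V_1\times\dots\times V_m$.

Indeed, repeat the draw $C\log n$ times, and give each hyperedge the estimate from the first round that covers it. Each round covers it with probability at least a constant $c$. Earlier draws are independent of the error in the current round. The total expected squared error is therefore at most $1/c$ times that of one round, plus $O(1)$.

**Step 2: smoothers with constant diagonal.** Take $K=k$ in Step 3 and $K=\max(k,\lceil n/D\rceil)$ in Step 4. In both cases $K\le n^{1-c}$. Let $\mathcal S$ be the space of functions that are polynomials of degree less than $r$ on each of $K$ equal intervals. Round $\xi_i$ down to $x_i$ on the grid of mesh $1/(Kn^b)$, where $b=\lceil m/\min(\alpha,1)\rceil$. Taylor's theorem gives $f_K\in\mathcal S^{\otimes m}$ with
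$$|\Theta_\omega-f_K(x_\omega)|\lesssim k^{-\alpha},\qquad\omega\in E.\tag{3}$$
Apply Bernstein's inequality to the Gram matrix of the Legendre basis on each interval. With probability $1-O(n^{-m})$, each of our $2m-1$ sets $V$ satisfies
$$\tfrac12\int q^2\le\frac1{n_0}\sum_{i\in V}q(x_i)^2\le2\int q^2\qquad\text{for all }q\in\mathcal S.\tag{4}$$
We condition on the sets and on such a $\xi$.

Put $\tau=4r^2K/n_0=o(1)$. Given a vertex set $S$ and any grid positions $x'$ for it, let $\Pi$ project onto $\{(q(x_i'))_{i\in S}:q\in\mathcal S\}$. If $\max_i\Pi_{ii}\le\tau/2$, there is a diagonal matrix $\Delta$ such that
$$B=\Pi+(I-\Pi)\Delta(I-\Pi)\quad\text{satisfies}\quad \Pi\preceq B\preceq I,\quad B_{ii}=\tau.\tag{5}$$
To see this, note that the equations for $\Delta$ have right-hand sides in $[\tau/2,\tau]$. Their matrix is the entrywise square of $I-\Pi$, which is within $3\tau/2$ of $I$ in the maximum row sum norm. So the solution has entries in $[\tau/4,2\tau]$.

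Call such a $B$ a *smoother* on $S$. Since $\sup q^2\le r^2K\int q^2$, (4) shows that the true positions give a smoother $B^\circ$ on each $V_c$. It is block diagonal, with one block of size at most $2n_0/K$ for each interval.

For $j\le m$, let $Y=M+Z$ be the matrix of entries of $\mathcal A$ with rows $V_1\times\dots\times V_j$ and columns $U_1\times\dots\times U_{m-j}$, where $M$ is its mean. Define $Y'=M'+Z'$ in the same way with columns $V_{j+1}\times\dots\times V_m$. For $j<m$, the matrices $Y$ and $Y'$ are independent. By (4), the two column sets induce equivalent norms on $\mathcal S^{\otimes(m-j)}$. With (3), this gives, for all $0\preceq\Omega\preceq I$,
$$\|(I-\Omega)M'\|_F^2\lesssim\langle I-\Omega,MM^T\rangle+n^mk^{-2\alpha}.\tag{6}$$

**Step 3: the first two terms.** We combine the relaxation of Vu et al. [2013], the diagonal constraint of Amini and Levina [2018], and a sparse search as in Ding et al. [2024].

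Take $j=1$, $N=n_0^{m-1}$ and $\ell_0=\min(D,\lfloor n_0/k\rfloor)\asymp\ell$. Let $\mathcal U$ consist of the vectors with $\ell_0$ nonzero entries, each equal to $\pm\ell_0^{-1/2}$. Let $\hat P$ maximize $\langle YY^T,P\rangle$ subject to
$$0\preceq P\preceq I,\qquad P_{ii}=\tau,\qquad P\in\{\text{diagonal matrices}\}+\frac{Cn}{\ell_0}\operatorname{conv}\{uv^T:u,v\in\mathcal U\}.$$
The feasible set contains a relative ball of radius $n^{-O(1)}$ about $\tau I$. The ellipsoid method therefore solves this program to additive accuracy $1$ in time $n^{O(D)}$, and that accuracy suffices.

The matrix $B^\circ$ is feasible. By (5), each block of $B^\circ-\Delta$ is a sum of $O(1)$ outer products of vectors with $\ell_1$ norm $O(\sqrt{n/k})$ and maximum norm $O(\sqrt{k/n})$. Such vectors lie in $C\sqrt{n/(k\ell_0)}\operatorname{conv}\mathcal U$.

Let $H$ project onto the row space of $\Pi M$, where $\Pi$ uses the true positions. Then $H$ has rank at most $rk$. The matrix $M_1=M(I-H)$ satisfies $\|M_1\|_F^2\lesssim n^mk^{-2\alpha}$. Write $e(P)=\langle I-P,MM^T\rangle$, so that $e(B^\circ)\lesssim n^mk^{-2\alpha}$. Let $W$ be $ZZ^T$ with its diagonal removed. Optimality gives
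$$e(\hat P)\le e(B^\circ)+2\big(e(\hat P)^{1/2}+e(B^\circ)^{1/2}\big)\|ZH\|_F+\langle2M_1Z^T+W,\hat P-B^\circ\rangle.$$
We have $\mathbb E\|ZH\|_F^2\lesssim nk$, $\mathbb E\|M_1Z^T\|_F^2\le n\|M_1\|_F^2$ and $\|\hat P-B^\circ\|_F^2\lesssim k$. Hanson–Wright and union bounds give
$$\mathbb E\|W\|_{\rm op}\lesssim\sqrt{nN},\qquad \mathbb E\max_{u,v\in\mathcal U}u^TWv\lesssim\sqrt{N\ell_0\log n}.$$
Use either $\operatorname{tr}P\lesssim k$ or the last constraint to bound the term with $W$. We obtain
$$n^{-m}\mathbb Ee(\hat P)\lesssim k^{-2\alpha}+kn^{1-m}+\min\Big\{kn^{-m/2},\ \sqrt{\tfrac{\log n}{n^{m-1}\ell}}\Big\}.$$
Since $m\ge3$ and $k\ell\le n$, the minimum dominates $kn^{1-m}$.

Compute such a $\hat P_c$ for each $V_c$. Output $\mathcal A|_{V_1\times\dots\times V_m}\times_1\hat P_1\cdots\times_m\hat P_m$. Telescoping and (6) bound its bias. By independence, its total variance is at most $\prod_c\|\hat P_c\|_F^2\lesssim k^m$. This handles the first two terms.

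**Step 4: the last two terms.** Let $D\ge\sqrt n$ and $j\in\{m-1,m\}$. A *box* $w$ consists of sets $S_c\subset V_c$ of size at most $4D$, for $c\le j$, with a smoother on each. There are $n^{O(D)}$ boxes. Let $B_w$ be the tensor product of the smoothers, and let $I_w$ be the coordinate projection onto $\prod_cS_c$. Solve the linear program
$$\text{minimize }\sum_w\lambda_w\langle I_w-B_w,YY^T\rangle\quad\text{subject to}\quad\lambda\ge0,\quad\sum_w\lambda_wI_w=I,\quad\sum_w\lambda_w\le(2n/D)^j.$$
For the solution, put $\Omega=\sum_w\lambda_wB_w$. Then $0\preceq\Omega\preceq I$ and $\operatorname{tr}\Omega\lesssim K^j$.

Cut each $B^\circ$ into groups of $\lceil KD/n\rceil$ consecutive intervals. The resulting boxes, with weight one, are feasible. By (3), they satisfy $\sum_w\langle I_w-B_w,MM^T\rangle\lesssim n^mk^{-2\alpha}$.

Let $\Sigma=\mathbb EZZ^T$, a diagonal matrix. The cost of a box is
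$$\langle I_w-B_w,MM^T\rangle+2\langle(I_w-B_w)M,Z\rangle-\langle B_w,ZZ^T-\Sigma\rangle+\langle I_w,ZZ^T-\tau^j\Sigma\rangle.$$
The last term has the same weighted sum for every feasible $\lambda$. Note that $\operatorname{tr}B_w\lesssim(D/\ell)^j$, and put
$$\zeta_j=\Big(\sqrt{n^{m-j}(D/\ell)^jD}+D\Big)\log n.$$
By Hoeffding's inequality and Hanson–Wright, two bounds hold for all boxes with probability $1-O(n^{-m})$. The second term is in absolute value at most half the first plus $CD\log n$, and the third is $O(\zeta_j)$. Consequently
$$\langle I-\Omega,MM^T\rangle\lesssim n^mk^{-2\alpha}+(n/D)^j\zeta_j.\tag{7}$$

For $j=m$, output $\Omega Y$. The same event gives
$$\|\Omega Z\|_F^2\le\langle\Omega,ZZ^T\rangle\lesssim K^m+(n/D)^m\zeta_m.$$
The risk is thus $\lesssim k^{-2\alpha}+(\ell^{-m}+D^{1-m})\log n$. Since $\ell^{-m}\le(k/n)^m+D^{-m}$, this handles the fourth term.

For $j=m-1$, output the best rank-$rk$ approximation of $\Omega Y'$. There is a matrix $M_k$ of rank at most $rk$ within $O(k^{-\alpha})$ of $M'$ entrywise. Comparing with $M_k$ bounds the squared error by a constant times
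$$n^mk^{-2\alpha}+\|(I-\Omega)M'\|_F^2+k\|\Omega Z'\|_{\rm op}^2 .$$
Independence, convex concentration and a net in $\mathbb R^{n_0}$ give $\mathbb E\|\Omega Z'\|_{\rm op}^2\lesssim n+K^{m-1}$. By (6) and (7), the risk is
$$\lesssim k^{-2\alpha}+(k/n)^m+\frac{\log n}{\sqrt{nD^{m-2}\ell^{m-1}}}+kn^{1-m}+D^{-m}.$$
The middle term dominates the last two, because $m\ge3$ and $\sqrt n\le D\le n$. □

### 3.2 A criterion for lower bounds

Cut $[0,1]$ into $mk$ equal intervals, indexed by a *color* in $[m]$ and a *label* in $[k]$. Fix a nonzero smooth function $\phi$ with $|\phi|\le1$, supported in $(0,1/2)$ and odd about $1/4$. Give vertex $i$ the weight $w_i=\phi(\{mk\xi_i\})$, where braces denote the fractional part. Call it *inactive* if $\{mk\xi_i\}\ge1/2$. The color, label and fractional part are independent, and $w_i$ is symmetric.

For a *core* $g\in\{\pm1\}^{[k]^m}$, set $h_e=g_{a_1\dots a_m}\prod_{i\in e}w_i$ if the hyperedge $e$ has one vertex of each color $c$, with label $a_c$. Otherwise set $h_e=0$. This defines a symmetric sum $h$ of disjointly supported smooth bumps. Thus
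$$f=(1+\eta h)/2\in\mathcal H(\alpha,L)\qquad\text{for }0<\eta\le c_0k^{-\alpha}.\tag{8}$$

A *pattern* $\pi=(\pi_1,\dots,\pi_m)$ of size $s$ consists of $m$ partitions of $[s]$ into blocks of even size. It describes $s$ hyperedges, with the blocks of $\pi_c$ as the vertices of color $c$. Let $v(\pi)$ be the total number of blocks. The pattern is *connected* if this hypergraph is connected. A labeling $z$ assigns an element of $[k]$ to each block. Write $g^z$ for the product of the $s$ resulting core entries.

Let $t(\pi)$ be the mean of $g^z$ under independent uniform labels.

At degrees above $n/k$, oversized clusters spoil the bounds obtained from $t$, so we also use a second mean. For each color, fill an urn with $2n$ independent uniform labels. Call the urns *balanced* if no label occurs more than $6n/k$ times in one urn. For balanced urns, let $\tilde t(\pi)$ be the mean of $g^z$ when labels are drawn from them without replacement. Otherwise set $\tilde t(\pi)=0$. Define
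$$a_s=\frac1{s!}\sum_{\pi\text{ connected}}n^{v(\pi)}t(\pi)^2,\qquad \tilde a_s=\frac1{s!}\sum_{\pi\text{ connected}}n^{v(\pi)}\,\mathbb E_{\rm urns}\,\tilde t(\pi)^2 .$$

**Lemma 1 (Criterion).** Let $k\le n^{1-c}$, $D<n$ and $y\lesssim n^{m-1}$. Suppose that some core with $k$ labels satisfies $a_s\le n(y\log^Cn)^s$ for all even $s\le D+1$, or satisfies these bounds for $\tilde a_s$. Then for every $\epsilon>0$, every estimator of degree $D$ has
$$R(\hat\Theta)\gtrsim\min\{k^{-2\alpha},\ n^{-\epsilon}/y\}.$$

*Proof.* We use the dual method of Sohn and Wein [2025], with the urns added. Take $\eta^2=\min(c_0^2k^{-2\alpha},n^{-\epsilon}/y)$ in (8). Fix $\omega\in E$ and condition on the colors. With constant probability $\omega$ has one vertex of each color, and we assume so.

Put $\chi_e=2\mathcal A_e-1$. Then $\chi_e^2=1$ and $\mathbb E[\chi_e\mid\xi]=\eta h_e$. Write $\chi^\beta=\prod_{e\in\beta}\chi_e$.

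In the case of $a_s$, let $G$ be the sure event and put $T=t$. In the case of $\tilde a_s$, let $G$ be the event that, in each color, no label occurs more than $6n/k$ times among the vertices and the urn together. Put $T=1_G\tilde t$. In both cases $\mathbb P(G)\to1$.

Consider the sets $\beta$ of at most $D$ hyperedges for which $\omega$, followed by the members of $\beta$, forms a connected pattern $\pi_\beta$. Here $\omega\in\beta$ is allowed. Let $V_\beta$ be the vertex set of the pattern and $d_i$ the vertex degrees. Define
$$U=\sum_\beta\eta^{|\beta|}\,T(\pi_\beta)\,\chi^\beta\prod_{i\in V_\beta}\Big(2\cdot1\{i\text{ inactive}\}\cdot\mathbb Ew_i^{d_i}\Big).$$

We claim that $\mathbb E[U\chi^\gamma]=\mathbb E[1_Gh_\omega\chi^\gamma]$ whenever $|\gamma|\le D$. If $e$ contains an inactive vertex, then $\chi_e$ has conditional mean zero. So the term $\beta$ contributes only if $\beta\subset\gamma$ and $\gamma\setminus\beta$ avoids $V_\beta$. This forces $\beta$ to be the part of $\gamma$ connected to $\omega$. If that part does not give a pattern, both sides vanish. Otherwise, after averaging the weights on $V_\beta$, the claim reads
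$$\mathbb E[T(\pi_\beta)\chi^{\gamma\setminus\beta}]=\mathbb E[1_Gg^z\chi^{\gamma\setminus\beta}],$$
where $z$ is the true labeling of $V_\beta$. For $T=t$ this follows from independence. For $T=1_G\tilde t$, exchange the labels of $V_\beta$ with a uniformly chosen ordered sample from the urns. The exchange preserves the joint law, the event $G$ and all other vertices. This proves the claim.

The terms of $U$ are orthogonal, again because of the inactive vertices. A set $\beta$ of size $s-1$ has $(s-1)!$ orderings. The vertices of a pattern outside $\omega$ can be named in at most $n^{v-m}$ ways. Hence
$$\mathbb EU^2\le\sum_{s\ge2}s\,2^{ms}\eta^{2(s-1)}n^{-m}\cdot n(y\log^Cn)^s=o(1),$$
since $\eta^2y\le n^{-\epsilon}$ and $y\lesssim n^{m-1}$. For any polynomial $F$ of degree $D$,
$$\mathbb E(F-1_Gh_\omega)^2=\mathbb E[1_Gh_\omega^2]-2\mathbb E[UF]+\mathbb EF^2\ge\Big(\int\phi^2\Big)^m-o(1).$$
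As $\mathbb P(G)\to1$, also $\mathbb E(F-h_\omega)^2\gtrsim1$. Take $F=(2\hat\Theta_\omega-1)/\eta$ and sum over $\omega$. □

Overlap moments are a standard tool for low-degree testing [Kunisky et al., 2019]. We use them to bound the connected sums, by taking many disjoint patterns at once.

For $c\in[m]$ and $i\in[n]$, take labels $z_{ci},z'_{ci}$ and independent uniform signs $\varepsilon_{ci}$. With $e_a$ the standard basis of $\mathbb R^k$, define
$$O_c=\sum_{i=1}^n\varepsilon_{ci}\,e_{z_{ci}}e_{z'_{ci}}^T,\qquad X=\langle g,(O_1\otimes\dots\otimes O_m)g\rangle .$$
In the *uniform model*, all labels are independent and uniform. In the *urn model*, $z$ and $z'$ are independent samples without replacement from the same fixed balanced urns. Let $\mathcal E$ be the event that no label occurs more than $(n/k)\log^3n$ times in any of the $2m$ lists. In the urn model $\mathcal E$ always holds. We write $\|X\|_p$ for the $L^p$ norm.

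**Lemma 2 (From overlaps to connected patterns).** Let $k\le n$, let $s$ be even, and let $s\le p\le n$.

(a) For fixed $g$ in the uniform model, $a_s\le p\,(C\|X\|_{2p}/p)^s$.

(b) For uniformly random $g$ in the uniform model, $\mathbb E_g\tilde a_s\le p\,(C\|X1_{\mathcal E}\|_{2p}/p)^s$.

(c) For fixed $g$ and fixed balanced urns, $\frac1{s!}\sum_\pi n^{v(\pi)}\tilde t(\pi)^2\le(C\|X\|_s/s)^s$ in the urn model.

*Proof.* Expand $X^u$ for an even $u\le2n$, and average over the signs. The surviving terms are the patterns of size $u$ with named vertices. A pattern has at least $(n/e)^{v(\pi)}$ namings. Each contributes $t(\pi)^2$ in the uniform model and $\tilde t(\pi)^2$ in the urn model. This proves (c).

Let $j=\lceil p/s\rceil$, so that $p\le js\le2p$. The mean $t$ is multiplicative over components. Keeping only patterns with $j$ components of size $s$ gives
$$a_s^j/j!\le C^{js}\,\mathbb EX^{js}/(js)!,$$
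which proves (a).

For (b), note that $\mathbb E_g[g^zg^{z'}]\in\{0,1\}$. Let $N(\pi)$ count the pairs $(z,z')$ for which it equals $1$ and neither labeling uses a label more than $6n/k$ times in one color. Each draw from a balanced urn gives a prescribed label with conditional probability at most $6/k$. Therefore
$$\mathbb E_g\mathbb E_{\rm urns}\tilde t(\pi)^2\le(6/k)^{2v(\pi)}N(\pi).$$

Take such a pair on each of $j$ disjoint patterns. In each pattern and color, apply an independent uniform permutation of $[k]$ to both labelings. This preserves the set of pairs counted. The total multiplicity of a label is then a sum of independent variables in $[0,6n/k]$, with mean at most $2n/k$. By Chernoff's bound, at least half of the $j$-tuples of pairs have all total multiplicities at most $(n/2k)\log^3n$.

Given such labels on the named vertices, $\mathcal E$ has conditional probability at least $1/2$. All terms in the expansion of $\mathbb E[X^{js}1_{\mathcal E}]$ are nonnegative after averaging over $g$ and the signs. Hence $(\mathbb E_g\tilde a_s)^j/j!\le C^{js}\mathbb E[X^{js}1_{\mathcal E}]/(js)!$, which proves (b). □

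It suffices to verify the hypothesis of Lemma 1 in expectation over $g$, possibly restricted to an event of probability $1-o(1)$. Markov's inequality then gives a single core for all even $s$, at the cost of a factor $2^s$.

### 3.3 Proof of Theorem 2.1(b)

If $\rho=\rho_*$, use Theorem 2.2(a), whose proof is independent of this section. Otherwise $\delta<1$ and $y\asymp k^{2\alpha}\asymp n^\rho$. Since $2\alpha\le m$, we have $k^{2m}\gtrsim y^2$. The first and fourth terms of (1) give
$$k\gtrsim n^{3/8},\qquad D\lesssim k^{3/2}.\tag{9}$$
We verify the hypothesis of Lemma 1 for a core with at most $k$ labels.

**Case 1: $D<n/k$ and $D\le n^{1/3}$.** Use $k_0=\min(k,\lfloor\sqrt{n/D}\rfloor)$ labels. Then $k_0\ge D$, $n/k_0^2\ge D$ and $n^m/k_0^2\lesssim y^2$. Lemma 5 gives the required bound.

**Case 2: $n^{1/3}<D<n/k$.** We reduce the number of vertices by using a product core. Put
$$q=\lceil\sqrt n/D\rceil,\qquad n'=\lceil n/q^2\rceil\asymp\min(n,D^2),\qquad k'=\min(\lfloor k/q\rfloor,D).$$
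Take $g=g'\otimes g''$ with label set $[k']\times[q]$, where $g''$ comes from Lemma 4. The mean $t$ factors over the two cores. Let $a_s'$ be the connected sum for $(n',g')$. Then
$$a_s\le C^sq^{(m-1)s+2}a_s'.\tag{10}$$

We have $(k')^{2m}\gtrsim(n')^{m-1}$. For $D\ge\sqrt n$, this holds because $k'=k$ and $k^{2m}\gtrsim n^{m-1}D$. For $D<\sqrt n$, it follows from
$$(k/q)^{2m}\gtrsim D^{2m+1}/n\ge D^{2m-2}.$$
Together with (9), this gives $k'\gtrsim(n')^{1/3}$ and $k'\le D\lesssim(k')^2$. Also $D\lesssim n'/k'$.

Apply Lemma 6(a) to $(n',k')$ in the uniform model, with $p=D+1$. By Chernoff's bound, $\mathcal E$ fails with probability at most $\exp(-p\log^2n')$. As $|X|\le(n')^m$, its indicator can be dropped. Using $p\le n'\lesssim p^2$ and the lower bound on $k'$, all four terms in Lemma 6(a) are $O(n'D^{2m-3})$.

Choose $g'\in\mathcal G$ that attains this moment bound up to a constant. Lemma 2(a) and (10) finish this case, because
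$$q^2p\lesssim n,\qquad q^{2(m-1)}n'D^{2m-3}\lesssim n^{m-1}D+nD^{2m-3}\le y^2 .$$

**Case 3: $D\ge n/k$.** We use $\tilde a_s$ and a uniformly random core with $k$ labels. Here $\ell=n/k$, so $n^m/k\le y^2$. By (2), $y\lesssim(n/k)^m$. These two bounds imply $k^{2m-2}\lesssim n^m/k$.

For $s\le k$, apply Lemmas 2(b) and 6(a) with $p=k$. The indicator of $\mathcal G$ can be dropped, since it fails with probability at most $\exp(-p\log^2n)$. All four terms in Lemma 6(a) are $O(n^m/k)$.

For $k<s\le D+1$, apply Lemmas 2(c) and 6(a) with $p=s$, which (9) permits. The four terms are at most constant multiples of
$$D^{2m-2},\qquad D^{m-2}(n/k)^m\le D^{2m-2},\qquad n^m/k,\qquad nD^{m-2}\ell^{m-1}.$$
So $\mathbb E_g[1_{\mathcal G}\tilde a_s]\le n(y\log^Cn)^s$ in both ranges. □

### 3.4 Proof of Theorem 2.2

(a) In (8), take $k=\lceil n^{m/(m+2\alpha)}\rceil$, $\eta=c_0k^{-\alpha}$ and a uniformly random core. To estimate $\Theta_\omega$, reveal $\xi$ and all core entries except the one used by $\omega$. With constant probability, $|h_\omega|\gtrsim1$ and only $O((n/k)^m)$ hyperedges use that entry. The Kullback–Leibler divergence between its two values is then $O(\eta^2(n/k)^m)=O(1)$. The two-point bound gives Bayes risk $\gtrsim\eta^2$.

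Next take $k=1$ and $\eta^2=c_0^2n^{1-m}$, and reveal all colors and weights except the sign of $w_{\omega_1}$. The same argument gives risk $\gtrsim n^{1-m}$.

(b) If $\alpha\le(m-1)/2$, then $\rho_1\ge\rho_*$ at $\delta_*$. Otherwise $\rho_3=\rho_*$ at $\delta_*$. Apply Theorem 2.1(a).

(c) Let $\delta<\delta_*$ and $\kappa_*=m/(m+2\alpha)$. There are four ranges.

*Range $\alpha\le(m-1)/2$.* Here $\delta_*<1/2$, and every $\rho_i$ is at most $(m-1+\delta)/2<\rho_*$. Apply Theorem 2.1(b).

*Range $(m-1)/2<\alpha\le m/2$.* Directly, $\rho_0,\rho_1,\rho_3<\rho_*$. The inequality $\rho_2<\rho_*$ follows from
$$1+(m-2)\delta_*+(m-1)(1-\kappa_*)\le2m(1-\kappa_*).$$
Since $\delta_*=m(1-\kappa_*)/(m-1)$, this is equivalent to $\alpha\ge(m-1)/2$. Apply Theorem 2.1(b) again.

*Range $m/2<\alpha<m(m-1)/2$.* Now $\kappa_*<1/2$ and $1-\kappa_*<\delta_*<1$. We may increase $\delta$ so that $\delta>1-\kappa_*$. Take $k=\lceil n^\kappa\rceil$ with $\kappa$ near $\kappa_*$. Lemmas 2(b) and 6(b), with $p=D+1$, verify the bounds in Lemma 1 for
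$$y^2=D^{2m-2}+D^{m-1}(n/k)^m+(D/n)(n/k)^{2m}.$$
At $\kappa=\kappa_*$, the three exponents are $2(m-1)\delta$, $(m-1)\delta+\rho_*$ and $\delta-1+2\rho_*$. All are below $2\rho_*$. This remains true for some $\kappa<\kappa_*$, and then also $2\alpha\kappa<\rho_*$.

*Range $\alpha\ge m(m-1)/2$.* Take $k=1$. Then $X$ is a product of $m$ independent sums of $n$ signs, so $\|X\|_{2p}\lesssim(pn)^{m/2}$. By Lemma 2(a), Lemma 1 applies with $y=n^{m/2}D^{m/2-1}$. Its exponent is below $m-1$ whenever $\delta<1$. □

## 4 Technical lemmas

**Lemma 3 (Splitting).** Every connected pattern has a connected refinement whose blocks are all pairs.

*Proof.* Take a block $S$ of color $c$, and temporarily break it into singletons. Each resulting component is a union of blocks of another color, so it has even size. Its part outside $S$ is a union of blocks of color $c$. It therefore meets $S$ in an even number of points, and this number is positive by connectedness. Pair the points of $S$ so that the components are linked in a cycle. Repeat for every block. □

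The next bound is in the spirit of Mingo and Speicher [2012].

**Lemma 4 (A bound for all patterns).** For every $q\ge1$, there is a core with $q$ labels such that every connected pattern of size $s$ satisfies
$$q^{v(\pi)}|t(\pi)|\le C^sq^{(m-1)s/2+1}.$$

*Proof.* Choose a core all of whose proper matrix flattenings have operator norm at most $Cq^{(m-1)/2}$. A random core has this property with positive probability, by a net argument.

Refine $\pi$ as in Lemma 3, and view the pairs as the edges of a graph on $[s]$. This graph has no cut vertex. Indeed, let $S$ be a component left after deleting $i$. In each color, the partner of $i$ lies in $S$ exactly when $|S|$ is odd. So $S$ contains all neighbors of $i$.

A connected graph without cut vertices has an ordering in which every vertex, except the first and last, has an earlier and a later neighbor [Lempel et al., 1967]. Evaluate $q^{v(\pi)}t(\pi)=\sum_zg^z$ in this order, as a product of $s$ linear maps. After step $i$, the vector is indexed by the labels of the blocks of $\pi$ that have begun but not ended.

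The map at step $i$ is block diagonal in the labels that neither begin nor end there. Suppose that some block containing $i$ neither begins nor ends there. Then each diagonal block of the map has at most $q^{m-1}$ entries, and so has norm at most $q^{(m-1)/2}$. Otherwise, at an interior step, each diagonal block is a proper flattening of the core. The first and last maps have norm $q^{m/2}$. Multiply the norms. □

**Lemma 5 (Small degrees).** Suppose $k\ge D$ and $n/k^2\ge D$. For a uniformly random core and even $s\le D+1$,
$$\mathbb E_ga_s\le k^2(Cn^{m/2}/k)^s .$$

*Proof.* Let $P$ range over the perfect matchings of $[s]\times\{1,2\}$. For each color, join $P$ with two disjoint copies of $\pi_c$. Let $b(\pi,P)$ be the total number of resulting classes. If $\mathbb E_g[g^zg^{z'}]\ne0$, then some $P$ pairs equal core entries. With $\theta=n/k^2$, this gives
$$n^{v(\pi)}\mathbb E_gt(\pi)^2\le\theta^{v(\pi)}\sum_Pk^{b(\pi,P)}.$$

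Refining $\pi$ to a connected pattern $\sigma$ of pairs does not decrease $b$. A given $\sigma$ has at most $2^{ms}s^x$ coarsenings with $v=ms/2-x$, and $s\le2\theta$. It therefore suffices to prove
$$\sum_{\sigma\text{ connected}}\ \sum_Pk^{b(\sigma,P)}\le C^ss!\,k^{(m-1)s+2}.\tag{11}$$
The incidence graph between the $s$ pairs of $P$ and the $b$ classes has $ms$ edges and at most two components. So $b\le(m-1)s+2$. As $k\ge s/2$, it is enough to prove (11) with $k=s$.

Fix $P$. Together with the pairs $\{(i,1),(i,2)\}$, it forms $F=F(P)$ cycles, whose lengths in indices $i$ sum to $s$. The matching $\sigma_c$ links these cycles into, say, $f_c$ groups. We claim that
$$\sum_{\sigma_c\text{ with }f_c\text{ groups}}s^{\#\{\text{classes of color }c\}}\le C^ss^{s/2+f_c}.\tag{12}$$

Let $\Gamma$ be an $s\times s$ standard Gaussian matrix. Associate with each cycle the trace of a word in $\Gamma,\Gamma^T$, with one letter for each index $i$, transposed according to the direction of traversal. The summands in (12) are terms in the Wick expansion of the product of these traces.

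Choose $F-f_c$ pairs of $\sigma_c$ that form a spanning forest on the cycles. There are at most $2^ss^{F-f_c}$ choices. Contracting one such pair merges two traces into one and removes two letters. Summing over all pairings of the remaining letters gives at most
$$s^{f_c}\,\mathbb E\|\Gamma\|_{\rm op}^{s-2(F-f_c)}\le s^{f_c}(C\sqrt s)^{s-2(F-f_c)}.$$
Here we used $\mathbb P(\|\Gamma\|_{\rm op}>2\sqrt s+x)\le e^{-x^2/2}$. This proves (12).

Now join each cycle to its group in each color. Since $\sigma$ is connected, this bipartite graph is connected. Its cycle rank is $(m-1)F-\sum_cf_c+1$.

Let $F_o$ of the $F$ cycles have odd length. Each group contains an even number of them. They and their groups therefore span a subgraph with $mF_o$ edges and at most $F_o+mF_o/2$ nodes. So the cycle rank is at least $(m/2-1)F_o$. As $2F-F_o\le s$, we get
$$\sum_cf_c\le F+(m-2)(F-F_o/2)+1\le F+(m-2)s/2+1.$$
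By (12), the left side of (11) at $k=s$ is at most $C^ss^{(m-1)s+1}\sum_Ps^{F(P)}$. Finally,
$$\sum_Ps^{F(P)}=s(s+2)\cdots(3s-2)\le C^ss!.\qquad\square$$

**Lemma 6 (Overlap moments).** Let $g$ be uniformly random, in either the uniform or the urn model. Suppose $k\le p\le n$, and put $\ell=\min(p,n/k)$.

(a) There is an event $\mathcal G$, determined by $g$ and not depending on $p$, with $\mathbb P(\mathcal G^c)\le\exp(-k\log^2n)$ and the following property. If $k\gtrsim n^{1/3}$ and $p\lesssim k^2$, then
$$p^{-2}\|X1_{\mathcal E\cap\mathcal G}\|_{2p}^2\lessapprox p^{2m-2}+p^{m-2}(n/k)^m+n^m/p+np^{m-2}\ell^{m-1}.$$

(b) If $k\le\sqrt n$ and $p\ge n/k$, then
$$p^{-2}\|X1_{\mathcal E}\|_{2p}^2\lessapprox p^{2m-2}+p^{m-1}(n/k)^m+(p/n)(n/k)^{2m}.$$

*Proof.* Since $|X|\le n^m$, we may discard events of probability $O(\exp(-p\log^2n))$. We do so without further mention, and work on $\mathcal E$. Put
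$$\vartheta=1+n/k^2,\qquad\Phi=p\ell,\qquad d=\lceil p/\ell\rceil.$$

*Heavy and light cells.* In a given color, call a cell of $[k]^2$ heavy if it contains more than $T=\vartheta\log^2n$ of the pairs $(z_i,z_i')$. In both models, $u$ specified pairs fall in a given set of $j$ cells with probability at most $(36j/k^2)^u$.

Suppose the heavy cells contain more than $p\log^3n$ pairs, and let $u=\lceil\max(p\log^3n,T)\rceil$. Then some $j\le2u/T$ cells contain at least $u$ pairs. The probability of this is at most
$$\sum_{j\le2u/T}k^{2j}\binom nu\Big(\frac{36j}{k^2}\Big)^u\le e^{-u}.$$

Split $O_c=O_c^\sharp+O_c^\flat$ into its heavy and light cells. The absolute entries of $O_c^\sharp$ have total $\lessapprox p$, and row and column sums $\lessapprox\ell$. Thus $\|O_c^\sharp\|_F^2\lessapprox\Phi$ and $\|O_c^\sharp\|_{\rm op}\lessapprox\ell$. By Schur's test,
$$O_c^\sharp=\Delta_c^{1/2}Q_c(\Delta_c')^{1/2},\qquad\|Q_c\|_{\rm op}\le1,\tag{13}$$
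where $\Delta_c,\Delta_c'$ are the diagonal matrices of absolute row and column sums. Up to logarithmic factors, each is $\ell$ times a convex combination of coordinate projections of rank $\lessapprox d$.

Given the labels, $O_c^\flat$ is a $\sqrt T$-Lipschitz linear function of the signs in Frobenius norm. Convex concentration gives, for any matrix $V$ independent of those signs,
$$\|O_c^\flat V\|_F^2\lessapprox(n/k)\|V\|_F^2+p\vartheta\|V\|_{\rm op}^2.\tag{14}$$
The same holds for the transpose. Since $k\le p$, we can take union bounds over nets of size $e^{O(k)}$. Using Hoeffding's inequality for the trace, we obtain
$$\|O_c^\flat\|_F^2\lessapprox n+p\vartheta,\qquad\|O_c^\flat\|_{\rm op}^2\lessapprox p\vartheta,\qquad|\operatorname{tr}O_c^\flat|\lessapprox p+\sqrt{pn/k}.$$

For $J\subset[m]$, let $\Lambda_J$ be the tensor product with heavy factors in $J$ and light factors elsewhere. Then $X=\sum_JX_J$ with $X_J=g^T\Lambda_Jg$, and
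$$|X_{[m]}|\lessapprox p^m,\qquad|\operatorname{tr}\Lambda_J|\lessapprox p^m+(pn/k)^{m/2}.$$
These are within both claimed bounds. It remains to control $X_J-\operatorname{tr}\Lambda_J$ when $j=|J|<m$.

*Part (b).* Here $\ell=n/k$, $n+p\vartheta\lesssim\Phi$ and $p\vartheta\lesssim\ell^2p/n$. Hanson–Wright in $g$ gives
$$|X_J-\operatorname{tr}\Lambda_J|\lessapprox\sqrt p\,\Phi^{m/2}+p\ell^m\sqrt{p/n},$$
as required.

*The event $\mathcal G$.* Contract $g$ with unit vectors in any set $I$ of modes, and restrict each remaining mode $c$ to any subset $S_c$. Let $\mathcal G$ be the event that the result always has squared Frobenius norm at most
$$C\Big(\prod_{c\notin I}|S_c|+k\log^2n\Big).\tag{15}$$
For each choice, the norm is convex and $1$-Lipschitz in $g$, with mean square $\prod_{c\notin I}|S_c|$. A union bound over $e^{O(k)}$ subsets and net points gives the stated probability.

*The gradient on $\mathcal G$.* For a tensor $V$, let $N_I(V)$ be the largest Frobenius norm obtained by contracting the modes in $I$ with unit vectors. For $c\notin I$ and $V$ independent of the light signs of color $c$, (14) and a net give
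$$N_I(V\times_cO_c^\flat)^2\lessapprox(n/k)N_I(V)^2+p\vartheta\,N_{I\cup\{c\}}(V)^2.$$
Use this to remove the light factors one at a time. What remains is the tensor $V$ obtained by applying the heavy factors to $g$. By (13) and (15), for $I\subset J^c$,
$$N_I(V)^2\lessapprox\ell^{2j}\big(d^jk^{m-j-|I|}+k\big).$$
The final $k$ matters only when $I=J^c$. In part (a) we have $p\vartheta\lesssim n$. Treating the transpose in the same way, we find
$$\|\Lambda_Jg\|^2+\|\Lambda_J^Tg\|^2+\|\Lambda_J\|_F^2\lessapprox n(n+\Phi)^{m-1}+R_j,\qquad R_j=k\ell^{2j}(p\vartheta)^{m-j}.\tag{16}$$

*Concentration given a bounded gradient.* We use the convex extension argument of Adamczak [2015]. For a fixed symmetric $\Lambda$, a number $A\ge4\|\Lambda\|_F$ and $x\ge1$,
$$\mathbb P\big(|g^T\Lambda g-\operatorname{tr}\Lambda|>CA\sqrt x,\ \|\Lambda g\|\le A\big)\le Ce^{-x}.\tag{17}$$
To check this, pass to positive and negative parts and assume $\Lambda\succeq0$. The function $g\mapsto\sup_{\|\Lambda u\|\le A}(2g^T\Lambda u-u^T\Lambda u)$ is convex and $2A$-Lipschitz. It equals $g^T\Lambda g$ when $\|\Lambda g\|\le A$, which has probability at least $15/16$. By Chebyshev's inequality, its median is within $A$ of $\operatorname{tr}\Lambda$. Convex concentration proves (17).

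Apply (17) to the symmetric part of $\Lambda_J$, conditionally on the matrices $O_c$. With (16), this gives on $\mathcal G$
$$p^{-2}|X_J-\operatorname{tr}\Lambda_J|^2\lessapprox\frac{n(n+\Phi)^{m-1}+R_j}p .$$
The first summand gives the last two terms in (a).

*The remainder.* For $j=0$, the bounds $k\le p\lesssim k^{m-1}$ give
$$R_0/p\lesssim p^{2m-2}+p^{m-2}(n/k)^m.$$
For $1\le j\le m-2$, the bound $k\gtrsim n^{1/3}$ gives $k\vartheta^2\lesssim n$. Hence
$$R_j=k\vartheta^2\,\Phi^2\,\ell^{2j-2}(p\vartheta)^{m-j-2}\lesssim n(n+\Phi)^{m-1}.$$
For $j=m-1$, we have $R_j\lesssim n\Phi^{m-1}$ if $d^{m-1}\ge k$. The same holds if $k\ge\sqrt n$, because then $\vartheta\le2$ and $k\ell\le n$.

The remaining case is $j=m-1$ with $d^{m-1}<k<\sqrt n$. Here we bound $X_J$ directly. Say the light mode is $m$, and flatten $g$ to a $k^{m-1}\times k$ matrix $\mathsf G$. Then
$$X_J=\langle O_m^\flat,W\rangle,\qquad W=\mathsf G^T\Big(\bigotimes_{c<m}O_c^\sharp\Big)\mathsf G.$$
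By (13) and (15),
$$\|W\|_F\le\Big\|\Big(\bigotimes_{c<m}\Delta_c\Big)^{1/2}\mathsf G\Big\|_{\rm op}\Big\|\Big(\bigotimes_{c<m}\Delta_c'\Big)^{1/2}\mathsf G\Big\|_F\lessapprox\sqrt{\ell^{m-1}k}\,\sqrt{p^{m-1}k}.$$
Hoeffding's inequality in the signs of color $m$ gives
$$|X_J|^2\lessapprox p\vartheta k^2\Phi^{m-1}\lesssim pn\Phi^{m-1}.$$
After division by $p^2$, this is the last term in (a). □

## References

R. Adamczak. A note on the Hanson–Wright inequality for random vectors with dependencies. *Electronic Communications in Probability*, 20, 2015.

A. Amini and E. Levina. On semidefinite relaxations for the block model. *Annals of Statistics*, 46, 2018.

K. Balasubramanian. Nonparametric modeling of higher-order interactions via hypergraphons. arXiv:2105.08678, 2021.

Y. Ding, D. Kunisky, A. Wein and A. Bandeira. Subexponential-time algorithms for sparse PCA. *Foundations of Computational Mathematics*, 24, 2024.

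D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

C. Gao, Y. Lu and H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 43, 2015.

D. Kunisky, A. Wein and A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

C. Lee. Hypergraphon estimation error 4. Research note, March 2021.

C. Lee and M. Wang. Statistical and computational efficiency for smooth tensor estimation with unknown permutations. arXiv:2111.04681, 2021.

C. Lee and M. Wang. Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043, 2023.

A. Lempel, S. Even and I. Cederbaum. An algorithm for planarity testing of graphs. In *Theory of Graphs*, 1967.

Y. Luo and C. Gao. Computational lower bounds for graphon estimation via low-degree polynomials. arXiv:2308.15728, 2023.

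J. Mingo and R. Speicher. Sharp bounds for sums associated to graphs of matrices. *Journal of Functional Analysis*, 262, 2012.

T. Schramm and A. Wein. Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*, 50, 2022.

Y. Sohn and A. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

V. Vu, J. Cho, J. Lei and K. Rohe. Fantope projection and selection: a near-optimal convex relaxation of sparse PCA. *NeurIPS*, 2013.

A. Wein, A. El Alaoui and C. Moore. The Kikuchi hierarchy and tensor PCA. *FOCS*, 2019.
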